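# The Radon–Hurwitz Threshold for Sylvester Representations of Kronecker Sum Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the Kronecker sum graphical model for $K$-way data can be generated by a Sylvester-type equation with a white source. The model is commonly described as having no such representation, and the Sylvester graphical model was introduced for that reason. The answer depends on the arithmetic of the sample size $N$. Let $\delta(K)=2,4,4,8,8,8,8,16,\dots$, for $K=2,3,\dots$, be the Radon–Hurwitz dimensions. If $\delta(K)$ divides $N$, one equation with $K$ terms generates $N$ independent samples. Otherwise, for almost all $n\times n$ factors on any prescribed graphs, every such equation needs at least $(2n)^{1/4}-o(1)$ terms, whatever its coefficient matrices. We find the corresponding threshold for every polynomial in a Kronecker sum. For a single data matrix, we show that the polynomial precision models generated by boundedly many terms are exactly the Kronecker products times squares.

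## 1 Introduction

A Gaussian model can be specified by its precision matrix $\Omega$, or by a linear equation $Lx=t$ driven by white noise. The second description supplies a mechanism and a set of independent residuals. The two agree when $L^TL=\Omega$, but a simple $\Omega$ need not have a simple $L$. For stationary lattice fields this is the classical distinction between conditional and simultaneous autoregressions (Whittle, 1954; Besag, 1974).

For tensor-valued data, simplicity means that an operator is a short sum of Kronecker products. The Kronecker product (KP) model takes $\Omega=\Psi_1\otimes\cdots\otimes\Psi_K$ and goes back to the matrix normal law (Dawid, 1981). The Kronecker sum (KS) model takes $\Omega=\Psi_1\oplus\cdots\oplus\Psi_K$ (Kalaitzis et al., 2013; Greenewald et al., 2019). The Sylvester model of Wang et al. (2020) takes $\Omega=(\Psi_1\oplus\cdots\oplus\Psi_K)^2$.

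**KS vs Sylvester:** The KP model is generated by an equation with one term, and the Sylvester model by an equation with $K$ terms. Wang et al. (2020) motivate squaring the Kronecker sum by asserting that KS itself lacks a simple stochastic representation. Wang and Hero (2021) repeat the assertion, and Song and Hero (2023) list KS among the models without one. To our knowledge it has not been formulated as a mathematical statement. We ask whether it is true, and whether squaring is the only remedy.

**Square roots of a Kronecker sum:** The closest results concern special choices of $L$. Hasegawa (2026) studies exact ranks of powers of a two-factor Kronecker sum and shows that whitening by a matrix power can require maximal Kronecker rank. De las Cuevas and Netzer (2020) minimize the rank over Hermitian square roots, extending the square root rank studied by Lee and Wei (2014). For a simple spectrum, that is a minimum over finitely many sign choices. They also study the purification rank, which allows complex rectangular factors and is at most two for a two-factor KS model.

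Our question concerns all real square factors $L=O\Omega^{1/2}$, with $O$ an arbitrary orthogonal matrix. Such a factor need not commute with $\Omega$, so its rank cannot be read from the eigenvalues.

**The Radon–Hurwitz threshold:** We show that the assertion is true for one sample and false for suitable batches of samples. KS matrices can be generated in pairs, tensors of order three or four in quadruples, and tensors of order five to eight in groups of eight. For generic factors, these batch sizes and their multiples are the only ones that admit boundedly many terms.

The construction is Dirac's (1928) device for taking the square root of a sum of squares. The main contribution is the converse. We deform an arbitrary short equation so that one eigenvalue in each mode moves into the complex plane. This produces an odd map from a sphere into $GL_N(\mathbb R)$, to which a theorem of Adams (1962) applies. The last step is in the spirit of Adams et al. (1965). Counting transcendence degrees is standard in algebraic complexity (Bürgisser et al., 1997), and we combine the modes by a cut-and-paste argument of the kind used in communication complexity.

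### Notations

Throughout, $K\ge2$ and $m=\prod_k m_k$. The data tensor is $\mathcal X\in\mathbb R^{m_1\times\cdots\times m_K\times N}$, and its last mode indexes the samples. We write $\mathcal X\times_kA$ for the mode-$k$ product and $\mathcal X\times\{A_1,\dots,A_K,G\}$ for the product along all modes. Vectorization is lexicographic, so the latter operation has matrix $A_1\otimes\cdots\otimes A_K\otimes G$.

For an $m_k\times m_k$ matrix $A$, put $A^{[k]}=I\otimes\cdots\otimes A\otimes\cdots\otimes I$, of size $m\times m$. Thus $\bigoplus_k\Psi_k=\sum_k\Psi_k^{[k]}$. The symbol $A^T$ always denotes the transpose without conjugation, and $\mathrm i=\sqrt{-1}$. Finally,
$$
\delta(K)=2^{\#\{j\,:\ 0<j<K,\ \ j\equiv0,1,2,4\ (\mathrm{mod}\ 8)\}}.
$$

## 2 Sylvester Representations

Let $\mathcal T$ have the same size as $\mathcal X$ and independent standard normal entries. Consider the generalized Sylvester equation
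$$
\sum_{r=1}^R\mathcal X\times\{A_{1r},\dots,A_{Kr},G_r\}=\mathcal T. \tag{1}
$$
The coefficients are arbitrary real square matrices. They need not be symmetric, sparse or commuting, and they may depend on the model in any way. The operator in (1) is
$$
L=\sum_{r=1}^R A_{1r}\otimes\cdots\otimes A_{Kr}\otimes G_r .
$$
The solution consists of $N$ independent samples with precision matrix $\Omega$ exactly when
$$
L^TL=\Omega\otimes I_N. \tag{2}
$$
We then call (1) a *representation of length $R$*, and we denote the least possible length by $R_N(\Omega)$. We also put
$$
r_k=\dim\operatorname{span}\{A_{k1},\dots,A_{kR}\}\le R .
$$
Our lower bounds hold for the $r_k$, so they apply to operators in Tucker format as well.

We consider *polynomial precision models*
$$
\Omega_f=f\big(\Psi_1^{[1]},\dots,\Psi_K^{[K]}\big),\qquad f\in\mathbb R[x_1,\dots,x_K].
$$
The KP, KS and Sylvester models have $f=\prod_kx_k$, $f=\sum_kx_k$ and $f=(\sum_kx_k)^2$, respectively. When $\Omega_f$ is positive definite, expanding $\Omega_f^{1/2}$ in the eigenprojections of all modes but the largest gives $R_N(\Omega_f)\le m/\max_km_k$.

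**Remark:** As in the KP and Sylvester models, (1) has one noise variable per observation, and the noise can be recovered from the data. This requirement matters. With $K$ independent white vectors $t_k$, the equation $(\bigoplus_k\Psi_k)x=\sum_k(\Psi_k^{1/2})^{[k]}t_k$ produces one KS sample. That is an instance of the perturbation sampler of Papandreou and Yuille (2010), and it does not whiten the data.

### 2.1 Coupling the samples

By the theorem of Radon (1922) and Hurwitz (1923), real $N\times N$ matrices $G_1,\dots,G_K$ with
$$
G_k^TG_k=I_N,\qquad G_k^TG_l+G_l^TG_k=0\quad(k\ne l) \tag{3}
$$
exist if and only if $\delta(K)$ divides $N$. Given such matrices and symmetric positive definite $C_1,\dots,C_K$, consider
$$
\sum_{k=1}^K\mathcal X\times_kC_k\times_{K+1}G_k=\mathcal T. \tag{4}
$$
Replacing every $G_k$ by $I_N$ would give the Sylvester model, with precision $(\bigoplus_kC_k)^2$. Under (3), all cross terms of that square cancel. The samples are still independent, although their equations are coupled, and each has precision $\bigoplus_kC_k^2$. If the $C_k$ are sparse, (4) is a vector-valued simultaneous autoregression on the Cartesian product of their graphs.

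## 3 Large Dimension Properties

We now fix $K$ and $f$, and ask for which $N$ the length stays bounded as the $m_k$ grow. We use two conditions.

**(A1 - Positivity)** Each $\Psi_k$ is symmetric positive definite. The polynomial $f$ is positive on $(0,\infty)^K$ and has degree at most $d$ in each variable.

**(A2 - Generic spectra)** For each $k$, the $m_k$ eigenvalues of $\Psi_k$ are algebraically independent over $\mathbb Q$.

Condition (A2) is used only for the lower bounds. It holds for almost every positive definite matrix supported on any prescribed graph (Appendix C), so it is compatible with sparsity and good conditioning. It imposes nothing across modes, and the factors may be identical.

Call a representation *long* if
$$
r_k^2\ \ge\ \sqrt{2m_k}-d-1\qquad\text{for at least one }k. \tag{5}
$$
With $n=\min_km_k$, a long representation has $R^2\ge\sqrt{2n}-d-1$. The results are as follows.

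1. Theorem 3.1 gives the threshold for the KS model.
2. Theorem 3.2 gives the threshold for every polynomial in a Kronecker sum.
3. Theorem 3.3 classifies the polynomial models that can generate a single matrix.

**Theorem 3.1.** *Let $\Omega=\bigoplus_{k=1}^K\Psi_k$ with positive definite factors.*

- *If $\delta(K)$ divides $N$, then $R_N(\Omega)\le K$.*
- *If $\delta(K)$ does not divide $N$ and (A2) holds, then every representation is long, with $d=1$. In particular,*
$$
R_N(\Omega)^2\ \ge\ \sqrt{2\min_km_k}-2 .
$$

**Theorem 3.2.** *Assume (A1), with $f=\phi(x_1+\cdots+x_K)$ for a real polynomial $\phi$ of degree $d\ge1$. Define*
$$
\nu=\begin{cases}
1&\text{if $\phi$ is the square of a real polynomial,}\\
2&\text{if $\phi\ge0$ on $\mathbb R$ and $\phi$ is not such a square,}\\
\delta(K)&\text{if $\phi$ takes a negative value on $\mathbb R$.}
\end{cases}
$$

- *If $\nu$ divides $N$, then $R_N(\Omega_f)\le K^d$.*
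- *If $\nu$ does not divide $N$ and (A2) holds, then every representation is long.*

**Theorem 3.3.** *Assume (A1), with $K=2$ and $N$ odd.*

- *If $f=h_1(x_1)\,h_2(x_2)\,g(x_1,x_2)^2$ for real polynomials $h_1,h_2,g$, then $R_N(\Omega_f)\le d/2+1$.*
- *If $f$ is not of this form and (A2) holds, then every representation is long.*

Theorem 3.3 gives a precise sense in which the choice made by Wang et al. (2020) was forced. Up to a KP factor, a polynomial precision model that generates one matrix with boundedly many terms must be a square.

Transposing $L$ gives the same thresholds for moving-average representations $\operatorname{vec}\mathcal X=L^T\operatorname{vec}\mathcal T$ of a *covariance* matrix $\Omega_f$. This covers the KS covariance model of Rudelson and Zhou (2017).

The upper bounds are derived in Appendix A, and the lower bounds are proved in Appendix B.

## 4 Illustrations

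The table lists the sample sizes for which the length is bounded independently of the dimensions, for generic factors.

| Model | Precision matrix | Sample sizes |
|---|---|---|
| KP | $\bigotimes_k\Psi_k$ | all $N$ |
| Sylvester | $(\bigoplus_k\Psi_k)^2$ | all $N$ |
| Sylvester with a ridge | $(\bigoplus_k\Psi_k)^2+cI$, $c>0$ | even $N$ |
| KS | $\bigoplus_k\Psi_k$ | multiples of $\delta(K)$ |
| Odd powers of KS | $(\bigoplus_k\Psi_k)^{2j+1}$, $j\ge1$ | multiples of $\delta(K)$ |

**Matrix data:** For $K=N=2$, equation (4) is the case $\theta=\pi/2$ of the complex Sylvester equation
$$
C_1Z+e^{\mathrm i\theta}ZC_2=T_1+\mathrm iT_2,\qquad 0\le\theta\le\pi/2 .
$$
Diagonalizing $C_1$ and $C_2$ shows that the real and imaginary parts of $Z$ are independent, each with precision
$$
C_1^2\oplus C_2^2+2\cos\theta\;C_1\otimes C_2 .
$$
This family joins the Sylvester model at $\theta=0$ to the KS model at $\theta=\pi/2$. For $\theta>0$, the polynomial $x_1^2+x_2^2+2x_1x_2\cos\theta$ is irreducible over $\mathbb R$. By Theorem 3.3, only the Sylvester endpoint can generate a single sample with boundedly many terms.

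For a generic KS matrix, two terms are impossible once both dimensions are at least $19$. At size $128\times256$, one sample needs at least four terms, while two samples need only two.

**Tensors of order three and four:** Let $\mathcal Z$ and $\mathcal T$ have quaternion entries, with all real components of $\mathcal T$ independent standard normal. Equation (4) becomes
$$
\mathcal Z\times_1C_1+\mathrm i\,\mathcal Z\times_2C_2+\mathrm j\,\mathcal Z\times_3C_3+\mathrm k\,\mathcal Z\times_4C_4=\mathcal T,
$$
with the last term omitted for $K=3$. The four components of $\mathcal Z$ are independent KS tensors. By Theorem 3.1, a batch of two or six cannot be generated with bounded length.

**Repeated eigenvalues:** Some condition like (A2) is necessary. Suppose all eigenvalue multiplicities of $\Psi_K$ are divisible by $\delta(K)$. In a suitable orthonormal basis, $\Psi_K=\Psi_K'\otimes I_{\delta(K)}$. The second factor can then play the role of the sample mode in (4), which gives $R_1(\bigoplus_k\Psi_k)\le K$.

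## 5 Discussion

This paper identified the sample sizes for which a generic KS model has a generating equation of bounded length. For one sample there is none, which proves the assertion that motivated the Sylvester model. For batches of $\delta(K)$ samples, KS has an equation as short as that of the Sylvester model.

Three questions remain. First, the threshold in $N$ is exact, but we have not determined the growth rate when it fails. For one generic $n\times n$ KS matrix, our bounds place the least length between $(2n)^{1/4}-o(1)$ and $n$.

Second, the lower bounds concern exact laws and generic factors. They do not cover special spectra such as that of the discrete Laplacian. Nor do they preclude accurate short approximations, which exponential sums provide (Braess and Hackbusch, 2009).

Third, one could follow (1) by a short moving-average filter. This replaces polynomial matrix identities by rational ones, and the threshold for that larger class may be different.

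## Appendix

**A** constructs the short representations.

**B** proves the lower bounds of Section 3.

**C** shows that (A2) holds almost everywhere.

## A Derivation of the Short Representations

Write $H=\bigoplus_k\Psi_k$.

### A.1 The Kronecker sum

Take $G_k$ as in (3), put $C_k=\Psi_k^{1/2}$, and let $L=\sum_kC_k^{[k]}\otimes G_k$. The matrices $C_k^{[k]}$ are symmetric and commute, so
$$
L^TL=\sum_k\Psi_k^{[k]}\otimes I_N+\sum_{k<l}C_k^{[k]}C_l^{[l]}\otimes(G_k^TG_l+G_l^TG_k)=H\otimes I_N .
$$

### A.2 Polynomials in the Kronecker sum

If $\phi=g^2$, take $L=g(H)\otimes I_N$. Its length is at most $\sum_{j=0}^{d/2}K^j\le K^d$.

In the other two cases $N$ is even, so there is a real $N\times N$ matrix $J$ with $J^T=-J$ and $J^TJ=I_N$. Up to a positive constant, $\phi$ is a product of real factors $(s+\alpha)^2+\beta^2$ and $s+c$ with $c\ge0$. If $\phi\ge0$ on $\mathbb R$, the quadratic factors suffice.

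Represent a quadratic factor by $(H+\alpha I)\otimes I_N+\beta I\otimes J$, which has length at most $K+1\le K^2$. Represent a linear factor by Section A.1, with $\Psi_1+cI$ in place of $\Psi_1$. All these operators commute with $H\otimes I_N$. Their product, suitably scaled, therefore satisfies $L^TL=\phi(H)\otimes I_N$ and has length at most $K^d$.

### A.3 Kronecker products times squares

Let $f=h_1h_2g^2$ satisfy (A1). After changing both signs if necessary, $h_1$ and $h_2$ are positive on $(0,\infty)$. Take
$$
L=\Big[\big(h_1(\Psi_1)^{1/2}\otimes h_2(\Psi_2)^{1/2}\big)\,g\big(\Psi_1^{[1]},\Psi_2^{[2]}\big)\Big]\otimes I_N .
$$
This satisfies (2). Expanding $g$ in powers of $x_1$ gives at most $d/2+1$ terms.

## B Proofs of Main Theorems

The first lemma concerns a single mode. It says that a few matrices cannot pin down a generic spectrum through their quadratic relations.

**Lemma B.1.** *Let $A_1,\dots,A_r$ be real $n\times n$ matrices. Let $D=\operatorname{diag}(a_1,\dots,a_n)$ have real diagonal entries that are algebraically independent over $\mathbb Q$. Let $Q_1,\dots,Q_q$ list the $q=r^2+d+1$ matrices*
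$$
A_s^TA_t\quad(1\le s,t\le r),\qquad I,\ D,\ \dots,\ D^d,
$$
*and suppose $q^2<2n$.*

*Then there are an index $j^\star$, a conjugation-invariant complex manifold $Y$ in some complex coordinate space, a real point $y^0\in Y$, and holomorphic functions $A_s(y)$ and $a_j(y)$ on $Y$. These functions commute with conjugation and take the given values at $y^0$. With $z(y)=a_{j^\star}(y)$, they have the following properties.*

*(i) Every real linear relation among the $Q_\alpha(y^0)$ holds among the $Q_\alpha(y)$ for all $y\in Y$.*

*(ii) The differential $dz$ vanishes nowhere. For each $j\ne j^\star$, either $a_j$ is constant on $Y$, or $da_j$ and $dz$ are linearly independent at every point.*

*(iii) There is a finite set $B\subset\mathbb C$, with $z(y^0)\notin B$, such that $z$ takes every value outside $B$. Moreover, let $\zeta:\mathbb R\to\mathbb C\setminus B$ be smooth, with $\zeta(0)=z(y^0)$ and $\zeta(-u)=\overline{\zeta(u)}$. Then there is a smooth $\gamma:\mathbb R\to Y$ with*
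$$
z\circ\gamma=\zeta,\qquad\gamma(0)=y^0,\qquad\gamma(-u)=\overline{\gamma(u)} .
$$

*Proof of Lemma B.1.*

*Choice of the eigenvalue.* The linear relations among the $Q_\alpha$ form a subspace of $\mathbb R^q$, say of dimension $v$. Its reduced echelon basis has at most $v(q-v)\le q^2/4<n/2$ entries other than $0$ and $1$. Let $F$ be the field of real numbers algebraic over the field generated by these entries. Then $F$ has transcendence degree less than $n/2$ over $\mathbb Q$, and every real number algebraic over $F$ lies in $F$.

Let $(a_i)_{i\in\mathcal I}$ be a maximal subfamily that is algebraically independent over $F$. Then $|\mathcal I|>n/2$. For each $j\notin\mathcal I$, at most one member of this subfamily is algebraic over $F(a_j)$, because $F(a_j)/F$ has transcendence degree at most one. There are fewer than $|\mathcal I|$ such indices $j$. Hence some $j^\star\in\mathcal I$ satisfies
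$$
a_{j^\star}\text{ is transcendental over }F(a_j)\quad\text{for every }j\ne j^\star. \tag{6}
$$

*Construction of $Y$.* Let $E\subset\mathbb R$ be the field generated over $F$ by the $a_j$ and the entries of the $A_s$. Extend $\tau_1=a_{j^\star}$ to a transcendence basis $\tau=(\tau_1,\dots,\tau_e)$ of $E/F$. Write $E=F(\tau)(\vartheta)$, and let $g\in F(\tau)[X]$ be the monic minimal polynomial of $\vartheta$. The derivations $\partial_l=\partial/\partial\tau_l$ extend uniquely to $E$.

If $j\ne j^\star$ and $a_j\notin F$, then $a_j$ and $\tau_1$ are algebraically independent over $F$, by (6). The Jacobian criterion gives an index $l(j)\ge2$ with $\partial_{l(j)}a_j\ne0$.

Every element of $E$ is a polynomial in $\vartheta$ over $F(\tau)$. By taking a common denominator, choose a nonzero $\Delta\in F[\tau]$ such that $g$ has coefficients in $F[\tau,1/\Delta]$ and the ring
$$
\mathcal O=F[\tau,1/\Delta][\vartheta]\cong F[\tau,1/\Delta][X]/(g)
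$$
contains all $a_j$, all entries of the $A_s$, the element $1/g'(\vartheta)$, and the elements $(\partial_{l(j)}a_j)^{\pm1}$. Write $g_t$ for $g$ with $\tau$ replaced by $t$, and put
$$
Y=\{(t,w)\in\mathbb C^e\times\mathbb C:\ \Delta(t)\ne0,\ g_t(w)=0\},\qquad y^0=(\tau,\vartheta).
$$

Each point of $Y$ defines an $F$-algebra homomorphism $\mathcal O\to\mathbb C$. Elements of $\mathcal O$ thus become functions on $Y$, and units become functions without zeros. Since $g'(\vartheta)$ is a unit, every $g_t$ has simple roots. Therefore $Y$ is a finite unramified covering of $\{\Delta\ne0\}$, with local coordinates $t$.

The elements of $\mathcal O$ are holomorphic on $Y$, and implicit differentiation identifies $\partial_l$ with $\partial/\partial t_l$. Since $F\subset\mathbb R$, conjugation preserves $Y$ and commutes with these functions.

*Verification.* The basis relations have coefficients in $F$ and are identities in $\mathcal O$. This gives (i).

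For (ii), note that $z=t_1$. If $j\ne j^\star$, then either $a_j\in F$ is constant or $\partial a_j/\partial t_{l(j)}$ vanishes nowhere.

For (iii), let $B$ be the zero set of $\Delta(\,\cdot\,,\tau_2,\dots,\tau_e)$. This polynomial is nonzero at $\tau_1$, so $B$ is finite and omits $z(y^0)$. The covering is surjective, so $z$ takes all values outside $B$. Let $\gamma$ be the lift of $(\zeta(u),\tau_2,\dots,\tau_e)$ through $y^0$. The path $u\mapsto\overline{\gamma(-u)}$ is another lift through $y^0$, so the two coincide. ∎

**Standing setup.** For the rest of this appendix, assume (A1) and (A2), and fix a representation that is *not* long. Thus $(r_k^2+d+1)^2<2m_k$ for every $k$.

Write $\Psi_k=O_kD_kO_k^T$, with $O_k$ orthogonal and $D_k=\operatorname{diag}(a_{k,j})_j$. Multiplying the mode-$k$ coefficients on the right by $O_k$ reduces the problem to $\Psi_k=D_k$ without changing $r_k$. Choose a basis $A_{k,1},\dots,A_{k,r_k}$ of the span of these coefficients, and expand
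$$
L=\sum_{s_1,\dots,s_K}A_{1,s_1}\otimes\cdots\otimes A_{K,s_K}\otimes G_{s_1\dots s_K}.
$$

Apply Lemma B.1 in each mode, obtaining $Y_k$, $y_k^0$, $j_k^\star$, $z_k$ and $B_k$. Put $Y=\prod_kY_k$, $y^0=(y_k^0)_k$ and $z=(z_k)_k$. For $y\in Y$, define $L(y)$ by substituting $A_{k,s}(y_k)$ for $A_{k,s}$ and keeping the matrices $G_{s_1\dots s_K}$ fixed. For a multi-index $\mathbf j=(j_1,\dots,j_K)$, put
$$
f_{\mathbf j}(y)=f\big(a_{1,j_1}(y_1),\dots,a_{K,j_K}(y_K)\big),\qquad h=\prod_{\mathbf j\ne\mathbf j^\star}f_{\mathbf j},
$$
where $\mathbf j^\star=(j_k^\star)_k$. In particular, $f_{\mathbf j^\star}=f\circ z$.

The next lemma shows that the modes can be deformed independently.

**Lemma B.2.** *For every $y\in Y$,*
$$
L(y)^TL(y)=\operatorname{diag}\big(f_{\mathbf j}(y)\big)_{\mathbf j}\otimes I_N. \tag{7}
$$

*Proof of Lemma B.2.* The difference of the two sides has the form
$$
\sum_{\alpha_1,\dots,\alpha_K}Q_{1,\alpha_1}(y_1)\otimes\cdots\otimes Q_{K,\alpha_K}(y_K)\otimes\Theta_{\alpha_1\dots\alpha_K},
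$$
where the $N\times N$ matrices $\Theta_{\alpha_1\dots\alpha_K}$ do not depend on $y$. By (2), it vanishes at $y^0$.

The matrices $Q_{k,\alpha}(y_k^0)$ are real, so their complex linear relations are spanned by real ones. By Lemma B.1(i), there is a complex linear map $\Lambda_k$ on $m_k\times m_k$ matrices that sends $Q_{k,\alpha}(y_k^0)$ to $Q_{k,\alpha}(y_k)$ for all $\alpha$. Applying $\Lambda_1\otimes\cdots\otimes\Lambda_K\otimes\mathrm{id}$ to the identity at $y^0$ gives the identity at $y$. ∎

We next show that the distinguished diagonal entry in (7) can vanish while all the others do not.

**Lemma B.3.** *Let $p\in\mathbb C[x_1,\dots,x_K]$ and $Z=\{y\in Y:p(z(y))=0\}$. Let $y\in Z$ satisfy $\partial_kp(z(y))\ne0$ for every $k$.*

*(i) Every neighborhood of $y$ in $Z$ contains a point at which $h\ne0$.*

*(ii) If $f=p^\mu w$ for a polynomial $w$ with $w(z(y))\ne0$, then $N\mu$ is even.*

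*Proof of Lemma B.3.* (i) Near $y$, the set $Z$ is a smooth hypersurface with conormal $\sum_k\partial_kp\;dz_k$. Holomorphic germs on $Z$ at $y$ form an integral domain. It therefore suffices to show that the germ of each $f_{\mathbf j}$, $\mathbf j\ne\mathbf j^\star$, is nonzero.

Let $\mathcal S$ be the set of modes $k$ for which $a_{k,j_k}$ is not constant. We claim that $(a_{k,j_k})_{k\in\mathcal S}:Z\to\mathbb C^{\mathcal S}$ is a submersion at $y$. Suppose that, at $y$,
$$
\sum_{k\in\mathcal S}c_k\,da_{k,j_k}=c\sum_{k=1}^K\partial_kp\;dz_k .
$$
The cotangent space of $Y$ is a direct sum over the modes. Choose a mode with $j_k\ne j_k^\star$. Comparing components in that mode gives $c=0$, by Lemma B.1(ii). The differentials on the left are nonzero and lie in different summands, so every $c_k=0$. This proves the claim.

Every neighborhood of $y$ in $Z$ therefore has an image with nonempty interior in $\mathbb C^{\mathcal S}$. The remaining arguments of $f_{\mathbf j}$ are constants, equal to eigenvalues of the original factors, and hence positive. By (A1), fixing these arguments in $f$ leaves a nonzero polynomial. Such a polynomial cannot vanish on an open set. When $\mathcal S$ is empty, it is a positive constant.

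(ii) By (i), we may move $y$ slightly within $Z$ so that $h(y)\ne0$, keeping the other nonvanishing conditions. Taking determinants in (7) gives
$$
(\det L)^2=(p\circ z)^{N\mu}\,(w\circ z)^N\,h^N .
$$
Since $p\circ z$ is a local coordinate, the right side vanishes at $y$ to order exactly $N\mu$. The left side vanishes to even order. ∎

Let $M_{\mathbf j}(y)$ be the $mN\times N$ block of columns of $L(y)$ indexed by $\mathbf j$, and put $M=M_{\mathbf j^\star}$.

**Lemma B.4.** *Suppose $f=\phi(x_1+\cdots+x_K)$, and put $s=z_1+\cdots+z_K$. Then*
$$
\Pi=\frac{MM^T}{\phi(s)}
$$
*extends holomorphically to $Y$. The extension satisfies $\Pi^T=\Pi=\Pi^2$, $\ \Pi M=M$ and $\Pi(\bar y)=\overline{\Pi(y)}$.*

*Proof of Lemma B.4.* Let $c$ be a root of $\phi$ of multiplicity $\mu$, and let $Z=\{s=c\}$. The function $s$ is a submersion, so $Z$ is smooth and $\{\phi(s)\ne0\}$ is dense in $Y$.

Wherever $\phi(s)h\ne0$, the square matrix $L$ is invertible, and hence $L(L^TL)^{-1}L^T=I$. By (7), this says that
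$$
MM^T=\phi(s)\Big(I-\sum_{\mathbf j\ne\mathbf j^\star}\frac{M_{\mathbf j}M_{\mathbf j}^T}{f_{\mathbf j}}\Big).
$$
By continuity, the identity holds wherever $h\ne0$.

Around any point of $Z$, take local coordinates that include $s$. The identity shows that the derivatives $\partial_s^{\,i}(MM^T)$, $0\le i<\mu$, vanish on $Z\cap\{h\ne0\}$. This set is dense in $Z$, by Lemma B.3(i) with $p=\sum_kx_k-c$. The derivatives thus vanish on all of $Z$, and $(s-c)^\mu$ divides $MM^T$.

Doing this for each root gives the extension. The stated identities follow on $\{\phi(s)\ne0\}$ from $M^TM=\phi(s)I_N$ and $M(\bar y)=\overline{M(y)}$. They hold everywhere by continuity. ∎

Our topological input is Theorem 7.4 of Adams (1962): *if $\xi$ is the tautological line bundle on $\mathbb{RP}^{K-1}$, then $[\xi]-1$ has order $\delta(K)$ in $\widetilde{KO}(\mathbb{RP}^{K-1})$.* We use the following standard consequence.

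**Lemma B.5.** *If there is a continuous map $U:S^{K-1}\to GL_N(\mathbb R)$ with $U(-u)=-U(u)$, then $\delta(K)$ divides $N$.*

*Proof of Lemma B.5.* The bundle $N\xi$ is the quotient of $S^{K-1}\times\mathbb R^N$ by $(u,v)\sim(-u,-v)$. The map $(u,v)\mapsto([u],U(u)v)$ trivializes it. Hence $N([\xi]-1)=0$. ∎

*Proof of Theorems 3.1 and 3.2.* The upper bounds are in Sections A.1 and A.2. The lower bound of Theorem 3.1 is the case $\phi(s)=s$ of Theorem 3.2. We must therefore show that $\nu$ divides $N$ in the standing setup. There is nothing to prove when $\nu=1$.

*Case 1: $\phi\ge0$ on $\mathbb R$ and $\phi$ is not a square.* Some complex root $c$ of $\phi$ has odd multiplicity $\mu$. Since $K\ge2$ and the sets $B_k$ are finite, there are $\zeta_k\notin B_k$ with $\sum_k\zeta_k=c$. By Lemma B.1(iii), $(\zeta_k)_k=z(y)$ for some $y\in Y$. Lemma B.3(ii), with $p=\sum_kx_k-c$, shows that $N$ is even.

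*Case 2: $\phi(c)<0$ for some real $c$.* By (A1), $c<0$. Put $s_0=s(y^0)>0$. We construct an odd map in three steps.

*Step 1: continue the eigenvalues.* For $\varepsilon>0$, consider the paths
$$
\zeta_k(v)=z_k(y_k^0)-v^2+\mathrm i\varepsilon v,\qquad v\in\mathbb R .
$$
A point of $B_k$ can lie on this path only for $v\ne0$. Its real part then determines $|v|$, and its imaginary part determines $\varepsilon$. So, for all but finitely many $\varepsilon$, each $\zeta_k$ avoids $B_k$ and has a lift $\gamma_k$ as in Lemma B.1(iii).

For $u\in\mathbb R^K$, evaluate $M$, $\Pi$ and $s$ at $(\gamma_1(u_1),\dots,\gamma_K(u_K))$, and denote the results by $M(u)$, $\Pi(u)$ and $s(u)$. They are smooth in $u$, and replacing $u$ by $-u$ conjugates them. Also,
$$
s(u)=s_0-\|u\|_2^2+\mathrm i\varepsilon\sum_ku_k .
$$
Choose an admissible $\varepsilon$ small enough that
$$
\operatorname{Re}\phi(s(u))<0\qquad\text{whenever }\|u\|_2^2=s_0-c. \tag{8}
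$$

*Step 2: reduce $M$ to a square matrix.* We use the parallel transport of Kato (1950). Fix $u$, put $\Pi_t=\Pi(tu)$ for $0\le t\le1$, and solve
$$
\dot W_t=\Gamma_tW_t,\qquad W_0=I,\qquad\Gamma_t=\dot\Pi_t\Pi_t-\Pi_t\dot\Pi_t .
$$
Since $\Gamma_t^T=-\Gamma_t$, we have $W_t^TW_t=I$. Differentiating $\Pi_t^2=\Pi_t$ gives $\dot\Pi_t=\dot\Pi_t\Pi_t+\Pi_t\dot\Pi_t$ and $\Pi_t\dot\Pi_t\Pi_t=0$. Therefore
$$
\frac{d}{dt}\big(W_t^T\Pi_tW_t\big)=W_t^T\big(\dot\Pi_t-\Gamma_t\Pi_t+\Pi_t\Gamma_t\big)W_t=0 .
$$
Put $W(u)=W_1$. It is continuous in $u$, and uniqueness for the differential equation gives $W(-u)=\overline{W(u)}$.

The real matrix $V=M(0)/\sqrt{\phi(s_0)}$ satisfies $\Pi(0)=VV^T$. Hence $\Pi(u)=W(u)VV^TW(u)^T$. Define the $N\times N$ matrix
$$
P(u)=V^TW(u)^TM(u).
$$
It is continuous, it satisfies $P(-u)=\overline{P(u)}$, and
$$
P(u)^TP(u)=M(u)^T\Pi(u)M(u)=\phi(s(u))\,I_N. \tag{9}
$$

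*Step 3: take the imaginary part.* Write $P=P_1+\mathrm iP_2$ with $P_1$ and $P_2$ real. Then $P_2(-u)=-P_2(u)$, and the real part of (9) is
$$
P_1^TP_1-P_2^TP_2=\operatorname{Re}\phi(s(u))\,I_N .
$$
On the sphere in (8), this forces $P_2^TP_2$ to be positive definite. Thus $P_2$ is a continuous odd map from a $(K-1)$-sphere into $GL_N(\mathbb R)$. By Lemma B.5, $\delta(K)$ divides $N$. ∎

*Proof of Theorem 3.3.* The upper bound is in Section A.3. Suppose $f$ is not of the stated form and some representation is not long, so that the standing setup applies.

By unique factorization in $\mathbb R[x_1,x_2]$, we can write $f=p^\mu w$, where $\mu$ is odd, $p$ is irreducible and involves both variables, and $p$ does not divide $w$. Let $b_k$ be a nonzero real polynomial in one variable that vanishes on $B_k$. The irreducible polynomial $p$ divides none of the factors of
$$
\partial_1p\cdot\partial_2p\cdot w\cdot b_1(x_1)\cdot b_2(x_2),
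$$
so it is coprime to their product. Two coprime polynomials in two variables have finitely many common complex zeros, whereas $p$ has infinitely many zeros.

Choose a zero of $p$ at which the product does not vanish. By Lemma B.1(iii), it equals $z(y)$ for some $y\in Y$. Lemma B.3(ii) then shows that $N\mu$ is even. This is a contradiction, since $N$ and $\mu$ are both odd. ∎

## C Generic Precision Factors

Fix a graph on $n$ vertices. Let $\mathcal V$ be the space of real symmetric matrices supported on its edges and the diagonal. For $\Psi\in\mathcal V$, let $e_1(\Psi),\dots,e_n(\Psi)$ be the elementary symmetric functions of its eigenvalues. They are polynomials in the entries of $\Psi$.

For any nonzero polynomial $p$ with rational coefficients, $p(e_1(\Psi),\dots,e_n(\Psi))$ is a nonzero polynomial on $\mathcal V$, because it is already nonzero on the diagonal matrices. Its zero set has Lebesgue measure zero.

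Outside the countable union of these null sets, the $e_j(\Psi)$ are algebraically independent over $\mathbb Q$. The field generated by the $n$ eigenvalues then has transcendence degree $n$, so the eigenvalues are algebraically independent as well. Hence (A2) holds for almost every positive definite matrix in $\mathcal V$.
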